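# Integration versus Interleaving of Guess and Check Programs in Answer Set Programming: Exponential Lower Bounds for Classes of Saturation Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

In answer set programming, a problem at the second level of the polynomial hierarchy is often stated as a guess program together with a check program that must be inconsistent. Eiter and Polleres rewrote the check program by saturation so that both run as one disjunctive program, and they asked for better transformations. We compare saturation encodings built from the check program alone with counterexample-guided interleaving of the two programs. An encoding is *witnessing* if all guesses rejected by one unfounded set have a counterexample in common.

We give pairs of programs of size $O(n)$ that interleaving refutes in two rounds. On almost all of them, every witnessing encoding of polynomial size forces $2^{\Omega(n/\log n)}$ search steps, unless the solver learns clauses of length $\Omega(n/\log n)$ besides its loop formulas. With unrestricted learning, $2^{\Omega(n^\varepsilon)}$ loop formulas are needed if a witnessing encoding has at most $n^{2-\varepsilon}$ rules with bounded heads. Both bounds are unconditional.

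If some polynomial-time function requires formulas of size $2^{\Omega(n)}$, then every polynomial witnessing transformation with efficiently computable saturated models needs exponentially many loop formulas on some such pairs. For encodings whose saturated models have small constant-depth circuits, we prove an exponential bound without this hypothesis and without the witnessing property.

## 1 Introduction

Answer set programming (ASP) lets a user describe candidate solutions and the test they must pass as two separate programs. When the test is in co-NP, the usual convention is that a candidate produced by $\Pi_{guess}$ is accepted if $\Pi_{check}$ has no answer set on it. An answer set of $\Pi_{check}$ is thus a counterexample. This convention also underlies the stable-unstable semantics [7] and quantified ASP [2].

Suppose, for example, that $\Pi_{guess}$ selects the edges of a graph, and that we want some node to be unreachable from a source. The check is

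```
reached(source).
reached(Y) :- reached(X), edge(X,Y).
:- node(X), not reached(X).
```

There are two main ways to evaluate such a pair.

- **Interleaving** runs the programs in turn. In its counterexample-guided form [8, 17], each counterexample eliminates every candidate to which it applies.
- **Integration** rewrites $\Pi_{check}$ into a disjunctive program $\Pi'_{check}$ by saturation [9] and hands $\Pi_{solve}=\Pi_{guess}\cup\Pi'_{check}$ to a solver. The solver eliminates candidates by finding unfounded sets.

Eiter and Polleres [10] automated integration by means of a meta-interpreter. Further transformations appear in [11, 19, 24]. One motive in [10] was that interaction between the two parts might prune the search. The experiments there were mixed, and improved and alternative transformations were left as open issues.

The example shows a difficulty. All bad graphs have the same counterexample, in which every node is reached, so interleaving eliminates them in one round. An unfounded set of the integrated program also commits to a derivation of that counterexample. It eliminates only graphs in which this derivation works.

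One might hope that a better transformation, with more auxiliary atoms and more preprocessing of the guess, removes the difficulty. We show that large classes of transformations cannot. Our contributions are the following.

**(1)** We construct a check program of size $O(n)$ and $2^n$ guess programs, each consisting only of independent binary choices. Interleaving refutes each pair with two counterexamples. For every *witnessing* saturation encoding of polynomial size, almost all the integrated programs need $2^{\Omega(n/\log n)}$ search steps from solvers whose learned clauses have length $o(n/\log n)$ (Theorem 1). Loop formulas may have any length, and the preprocessing is unrestricted.

**(2)** For solvers with unrestricted learning, we prove that $2^{\Omega(n^2/s)}$ loop formulas are needed on these pairs. Here $s\ge n$ bounds the number of distinct conditions on the guess that the rules of a witnessing encoding test (Theorem 2).

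**(3)** We obtain an exponential bound for all polynomial witnessing transformations whose saturated models have polynomial-size circuits (Theorem 3). This result assumes that some function with polynomial-size circuits requires formulas of size $2^{\Omega(n)}$.

**(4)** We drop the witnessing property when the saturated model has small constant-depth circuits (Theorem 4). We apply the bounds to the transformation of [10], and we identify a class of checks on which integration needs no more unfounded sets than interleaving needs counterexamples.

The closest earlier result is due to Lifschitz and Razborov [21]. Assuming $\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$, they show that some programs need superpolynomially many loop formulas. Their theorem concerns a program in its own vocabulary, whereas we must allow a transformation to choose new atoms and rules. Proof systems for ASP are compared in [12, 18], and the loss of pruning caused by clausal encodings is known from QBF solving [3]. To our knowledge, no earlier lower bound separates interleaving from a general class of integration methods.

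Section 2 fixes notation and the solver model. Section 3 formalizes the two methods, and Section 4 constructs the hard programs. The lower bounds are proved in Section 5 and applied in Section 6. Section 7 concludes.

## 2 Preliminaries

Programs are finite, ground and disjunctive. A rule $r$ has head $H(r)$, positive body $B^+(r)$ and negative body $B^-(r)$. The reduct $\Pi^M$ drops the rules with $B^-(r)\cap M\neq\emptyset$ and deletes the negative bodies of the others. A set $M$ is an answer set if it is a minimal model of $\Pi^M$. We identify sets of atoms with bit strings, and logarithms have base 2.

For any set $U$ of atoms, the *loop formula* $LF(U)$ states the following [20, 22]. If an atom of $U$ is true, then some rule $r$ with $H(r)\cap U\ne\emptyset$ and $B^+(r)\cap U=\emptyset$ has a true body and no true head atom outside $U$.

**Lemma 1** ([20]). *A model $M$ of $\Pi$ violates $LF(U)$ iff $M\cap U\neq\emptyset$ and $M\setminus U$ is a model of $\Pi^M$.*

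Hence $\Pi$ has no answer set iff its rules and loop formulas are jointly unsatisfiable.

**Definition 1.** For such a program, $\mathit{lf}(\Pi)$ is the least number of loop formulas that are unsatisfiable together with the rules.

This number bounds from below the work of any solver that reasons only from the rules and from unfounded sets it has found. Classical reasoning is free in this measure, so it does not depend on heuristics, restarts or clause learning.

We also use a measure that charges for search. Take one variable for each atom and each rule body. An *axiom* is a rule read as a clause, a clause defining a body variable, or a clause entailed by these definitions and one loop formula.

**Definition 2.** A *$w$-refutation* is a sequence of clauses of length at most $w$ that ends with the empty clause. Each clause $C$ comes with a binary decision tree over the variables. At every leaf, the literals of $\neg C$ and of the path falsify an axiom or an earlier clause. The *size* is the total number of leaves.

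For $w=0$ this is backtracking without learning. A propagation step is a branching with a leaf on one side. In general, $w$ bounds the length of the learned clauses other than loop formulas.

Two facts from complexity theory are needed.

- **Good codes** [25]. There is a constant $\gamma>0$ such that for every $n$, some circuit of size $O(n)$ computes a map $E:\{0,1\}^n\to\{0,1\}^\ell$ with $\ell=O(n)$ under which distinct inputs give outputs that differ in at least $\gamma\ell$ positions.
- **Lindsey's lemma** (see [4]). If the inner product modulo 2 is constant on $A\times B\subseteq\{0,1\}^n\times\{0,1\}^n$, then $\mu(A)\mu(B)\le 2^{-n}$. Here $\mu$ is the uniform measure.

## 3 Interleaving and Integration

### 3.1 Interleaving

The two programs share a set $I$ of *interface atoms*, none of which occurs in a head of $\Pi_{check}$. A *guess* is a set $S\cap I$, where $S$ is an answer set of $\Pi_{guess}$. A *counterexample* to $X\subseteq I$ is a set $Y$ of non-interface atoms such that $X\cup Y$ is an answer set of $\Pi_{check}\cup X$. We consider *unsolvable* pairs, in which every guess has a counterexample.

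A *round* of interleaving picks a surviving guess and finds a counterexample $Y$. It then refines $\Pi_{guess}$ so as to eliminate all guesses to which $Y$ is a counterexample. Let $\mathit{cex}$ be the least number of counterexamples that eliminate all guesses. This procedure is stronger than the plain two-step method in [10], which tests every guess separately.

### 3.2 Saturation encodings

Consider a program $\Pi'_{check}$ with no interface atom in a head. Its other atoms are *private* and do not occur in $\Pi_{guess}$. Let $\Omega$ assign to each $X\subseteq I$ a set $\Omega(X)$ of private atoms, the *saturated model*. A *counter-model* for $X$ is a set $J\subsetneq\Omega(X)$ such that $X\cup J$ satisfies the reduct of $\Pi'_{check}$ with respect to $X\cup\Omega(X)$.

**Definition 3.** The program $\Pi'_{check}$, together with $\Omega$, is a *saturation encoding* of $\Pi_{check}$ if the following hold for every $X\subseteq I$.

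- **S1** $X\cup\Omega(X)$ is a model of $\Pi'_{check}$, and no other set is an answer set of $\Pi'_{check}\cup X$.
- **S2** The atom `notok` belongs to $\Omega(X)$ and to no counter-model for $X$.
- **S3** $X$ has a counter-model iff it has a counterexample.

A set $U$ of private atoms *rejects* $X$ if $\Omega(X)\setminus U$ is a counter-model for $X$. The encoding is *witnessing* if it also satisfies

- **W** For every $U$, the sets rejected by $U$ have a counterexample in common.

Property W holds whenever the encoding guesses a counterexample through atoms `inS(a)` that belong to every $\Omega(X)$, and every counter-model spells out a counterexample on these atoms. Property T1 of [10] asks for such a correspondence only on minimal models. Some restriction like W is needed if $\Omega$ is arbitrary, since otherwise $\Omega$ could simply contain the outcome of the check.

As in [10], the encoding is fixed without knowledge of $\Pi_{guess}$. For an unsolvable pair, let $\mathit{rej}$ be the least number of sets that together reject all guesses.

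For a rule $r$ and a subset $H'\subseteq H(r)$, the *condition* $(r,H')$ is the following Boolean function of $X$: the body of $r$ holds in $X\cup\Omega(X)$, and $H'\cap\Omega(X)=\emptyset$. Conditions that agree as functions are counted once. An encoding with $R$ rules and bounded heads has $O(R)$ conditions, and it may have far fewer.

**Proposition 1.** *Every saturation encoding has the following properties.*

1. *$U$ rejects $X$ iff `notok` $\in U$ and the condition $(r,H(r)\setminus U)$ is false at $X$ for every rule $r$ with $B^+(r)\cap U=\emptyset$.*
2. *Let $S$ be an answer set of $\Pi_{guess}$ and let $X=S\cap I$. If $S\cup\Omega(X)$ violates the loop formula of $U$ in $\Pi_{solve}$, then the private part of $U$ rejects $X$.*
3. *For an unsolvable pair, $\mathit{lf}(\Pi_{solve})\ge \mathit{rej}$. Under W, also $\mathit{rej}\ge \mathit{cex}$.*

*Proof.* 1. The set $X\cup(\Omega(X)\setminus U)$ violates the reduct of $r$ exactly when $B^+(r)\cap U=\emptyset$ and the stated condition holds. The requirement on `notok` comes from S2.

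2. By Lemma 1, removing $U$ leaves a strictly smaller model of the reduct. In particular, $S\setminus U$ satisfies $\Pi_{guess}^S$, so $U\cap S=\emptyset$. Thus $\Omega(X)\setminus U$ is a counter-model for $X$.

3. Every set $S\cup\Omega(X)$ is a model of $\Pi_{solve}$ and must violate one of the chosen loop formulas. Item 2 gives the first inequality, and W gives the second. □

### 3.3 The transformation of Eiter and Polleres

An *import rule* has the form `a :- z` or `a :- not z`, where $z\in I$. Call a normal check program *plain* if it meets three requirements:

- Interface atoms occur only in import rules.
- Each atom heads at most one import rule.
- Each non-interface atom heads some non-import rule whose body does not mention it.

All our hard check programs are plain.

**Proposition 2.** *On plain programs, the unoptimized transformation of [10] is a witnessing saturation encoding. Each of its conditions depends on at most one interface atom, so there are at most $2|I|+2$ conditions.*

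*Proof.* Line numbers refer to the meta-interpreter in [10]. Let $\Omega(X)$ consist of its deterministic part, `notok`, and their consequences. Plainness makes `hlit(a)` true for every non-interface atom $a$. Hence all atoms `inS(a)`, `ninS(a)` and `phi(a,b)` belong to every $\Omega(X)$.

The saturation rules give S2. Property S1, and the existence of a counter-model whenever there is a counterexample, follow from the correctness theorems of [10].

Let $J$ be a counter-model and put $Y=\{a\mid \texttt{inS}(a)\in J\}$. By line 15, $J$ contains `ninS(a)` for each $a\notin Y$. By lines 18–19, `phi` is transitive and compares all distinct atoms of $Y$, so it contains a strict linear order on $Y$.

Since `notok` $\notin J$, lines 20–32 show that $X\cup Y$ satisfies the check program. Lines 33–39 give each atom of $Y$ a rule with a true body whose positive non-interface atoms lie below it in this order. Thus $Y$ is a counterexample by the characterization in [5], which completes S3. If $J=\Omega(X)\setminus U$, then $Y=\{a\mid\texttt{inS}(a)\notin U\}$ depends only on $U$. This proves W.

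Only the facts representing import rules depend directly on $X$. In lines 1–14 and 20–39, the atoms of a ground instance that vary with $X$ concern either one object rule or object rules with one common head. They therefore involve at most one import rule. The remaining lines give constant conditions. □

## 4 The Hard Programs

### 4.1 Circuits as check programs

Let $C(X;u)$ be a circuit with binary gates whose inputs are the interface atoms and further bits $u_1,\dots,u_p$. We use atoms $c_j^0,c_j^1$ for each bit $u_j$, and atoms $g^0,g^1$ for each node $g$. The program $\mathit{Chk}(C)$ has the following rules, for all $e,e'\in\{0,1\}$.

| Purpose | Rules |
|---|---|
| choose $u_j$ | $c_j^e\leftarrow \text{not } c_j^{1-e}$ |
| node $g$ reads $u_j$ | $g^e\leftarrow c_j^e$ |
| node $g$ reads $z\in I$ | $g^1\leftarrow z$ and $g^0\leftarrow\text{not } z$ |
| gate $g=g_1\circ g_2$ | $g^{e\circ e'}\leftarrow g_1^e,\ g_2^{e'}$ |
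| require output 1 | $ok\leftarrow out^1$ and $\leftarrow\text{not } ok$ |
| hide the computation | $g^e\leftarrow ok$ for every node $g$ |

This program is plain and has size $O(|C|)$. Let $Y_u$ consist of $ok$, all atoms $g^e$, and the atoms $c_j^{u_j}$.

**Lemma 2.** *The counterexamples to $X$ are exactly the sets $Y_u$ with $C(X;u)=1$.*

*Proof.* An answer set selects some $u$ and contains $ok$, so its non-interface part is $Y_u$. Until $ok$ is derived, the reduct derives exactly the true values of the nodes. It therefore derives $ok$, and then all of $Y_u$, iff $C(X;u)=1$. □

### 4.2 Guesses with hints

An encoding can precompute any single circuit on the guess. We therefore let the check program choose among exponentially many circuits $f(\cdot,y)$, and let the guess program determine which one matters. A guess carries a subset of the bits of $E(y)$ as hints. A few random hints rule out any short list of alternatives to $y$, while revealing little about $y$ to $\Omega$.

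Let $f(x,y)$ have a circuit with at most $m$ nodes, inputs included. The interface consists of the bits $x_j$ and the *hints* $h_{i,e}$, where $1\le i\le\ell$ and $e\in\{0,1\}$.

**Definition 4.** The program $\mathit{Check}_f$ is $\mathit{Chk}(C)$ for the circuit

$$C(X;y,b)\;=\;[f(x,y)=b]\;\wedge\;\bigwedge_{i,e}\big(h_{i,e}\to E(y)_i=e\big).$$

The program $\mathit{Guess}_y$ consists of the disjunctive facts $x_j\vee x'_j$ for all $j$, and $h_{i,E(y)_i}\vee h'_i$ for all $i$.

Both programs have size $O(m)$. The guesses of $\mathit{Guess}_y$ are the sets $x\cup H$, where $x$ is arbitrary and $H$ is any set of correct hints about $E(y)$.

### 4.3 Interleaving succeeds

The refinement for a counterexample $Y_u$ adds a renamed copy of the check program. In this copy, the choice of $u$ is replaced by facts and the constraint is replaced by $\leftarrow ok$.

**Proposition 3.** *The pair $(\mathit{Guess}_y,\mathit{Check}_f)$ has the following properties.*

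1. *It is unsolvable, and $\mathit{cex}\le2$.*
2. *If interleaving always picks an inclusion-maximal surviving guess, it stops after at most two rounds, whichever counterexamples are returned.*
3. *The guess program refined by $Y_{y,0}$ and $Y_{y,1}$ has a 2-refutation of size $O(m)$. If the circuit for $f$ has depth $d$, it also has a 0-refutation of size $O(m)+2^{O(d)}$.*

*Proof.* 1. By Lemma 2, $Y_{y,f(x,y)}$ is a counterexample to the guess $x\cup H$.

2. Whether $Y_{y,b}$ eliminates a guess does not depend on its hints. By induction on the rounds, a maximal survivor therefore contains all $\ell$ correct hints. These determine $y$, so the counterexample returned is $Y_{y,b}$ for a new value of $b$.

3. Call the two copies $A$ (for $b=0$) and $B$ (for $b=1$). Incorrect hints are false by their singleton loop formulas. The values of $E(y)$ and the truth of the hint test follow as unit clauses in both copies, with a constant number of leaves per node.

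For each node $g$ of the circuit for $f$, derive the four binary clauses that express $(g_A^0\wedge g_B^0)\vee(g_A^1\wedge g_B^1)$. They follow from the rules for $g$ and the clauses for its predecessors by a case analysis of constant size. At the output of $f$ they yield $ok_A\vee ok_B$, which contradicts the two constraints.

To obtain a 0-refutation, branch successively on the derived unit clauses and close each false branch with that clause's tree. Then rederive the binary clauses wherever they are used. This last step costs $2^{O(d)}$ leaves. □

### 4.4 Isolating the intended counterexamples

Fix a witnessing encoding of $\mathit{Check}_f$. For each $U$ that rejects some set, fix a common counterexample $Y_{y',b}$ and call $(y',b)$ the *label* of $U$.

For $t\ge1$, put $k=\lceil(1+\log t)/\gamma\rceil$. For $P\in\{1,\dots,\ell\}^k$, let $H_P(y)$ be the set of correct hints about $E(y)$ at the positions in $P$. Suppose that $y$ comes with a family $\mathcal U_y$ of at most $t$ sets. Call $P$ *good* for $y$ if every $U\in\mathcal U_y$ that rejects some set $x\cup H_P(y)$ has label $(y,0)$ or $(y,1)$.

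**Lemma 3.**

1. *At least half of all tuples $P$ are good for $y$.*
2. *Suppose such a family is given for each $y$ in a nonempty set $B_0$. Then there are a hint set $H$ and a set $B\subseteq B_0$ with $|B|\ge2^{-k-1}|B_0|$ such that the following holds for all $y\in B$. Every $x\cup H$ is a guess of $\mathit{Guess}_y$, and for each $U\in\mathcal U_y$, the function $f(\cdot,y)$ is constant on $\{x\mid U\text{ rejects }x\cup H\}$.*

*Proof.* 1. A set with label $(y',b)$ can reject $x\cup H_P(y)$ only if $E(y')$ and $E(y)$ agree on $P$. For $y'\ne y$ and random $P$, this has probability at most $(1-\gamma)^k\le1/(2t)$. Take a union bound over $\mathcal U_y$.

2. Some $P$ is good for at least half of $B_0$. Among these $y$, keep those with the most frequent of the at most $2^k$ hint sets $H_P(y)$. If a set with label $(y,b)$ rejects $x\cup H$, then $f(x,y)=b$ by Lemma 2. □

Once $H$ is fixed, the saturated model $\Omega(x\cup H)$ no longer depends on $y$. A refutation must nevertheless use it to determine $f(x,y)$ for every $x$.

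## 5 Lower Bounds

In Sections 5.1 and 5.2, $f$ is the inner product modulo 2 of two $n$-bit strings, computed by a balanced circuit. We write $\mathit{Check}_n$ for $\mathit{Check}_f$. The programs have size $O(n)$. By Proposition 3, two counterexamples and a polynomial search without learning refute each pair.

### 5.1 Arbitrary encodings, short learned clauses

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $\Pi'$ be a witnessing encoding of $\mathit{Check}_n$ with at most $N$ atoms and rules, where $N\ge n\ge2$. If*

$$(1+w+\log t)\log N<cn,$$

*then $\mathit{Guess}_y\cup\Pi'$ has a $w$-refutation of size at most $t$ for fewer than $2^{n/2}$ of the $2^n$ strings $y$.*

For polynomial $N$ and $w=o(n/\log n)$, almost all these programs thus need size $2^{\Omega(n/\log n)}$. Besides Lemma 3, the proof uses the smaller-subtree argument for decision trees [6] and a pruning argument in the style of [16].

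*Proof.* Suppose that at least $2^{n/2}$ strings $y$ have such a refutation. Let $\mathcal U_y$ consist of the private parts of the sets whose loop formulas it uses. Lemma 3 gives $H$ and $B$ with $\mu(B)\ge2^{-n/2-k-1}$.

For each $x$, let $M_x$ be the union of $\Omega(x\cup H)$ and the answer set of $\mathit{Guess}_y$ with guess $x\cup H$. This model is the same for all $y\in B$. Each of the $O(N)$ variables is therefore a fixed function of $x$.

A *short term* is a conjunction of at most $w+\log t$ literals. We identify it with the set of $x$ for which $M_x$ satisfies it. The number $D$ of short terms satisfies $\log D=O((w+\log t)\log N)$.

Start with $A=\{0,1\}^n$. While some short term $T$ has $0<\mu(A\cap T)<1/(2D)$, delete $T$ from $A$. Each term is deleted at most once, so $\mu(A)\ge1/2$ at the end. Every short term now either misses $A$ or meets it in measure at least $1/(2D)$. Note that $A$ does not depend on $y$.

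Fix $y\in B$. Let $C$ be the first clause of its refutation that is false in $M_x$ for some $x\in A$. Such a clause exists because the last one is empty. Put $T=\neg C$ and descend the tree of $C$. We maintain that $A\cap T$ is nonempty and that all its points reach the current node.

At an inner node, consider a child with at most half of the leaves below that node. If some point of $A\cap T$ goes to this child, add the corresponding literal to $T$ and move there. Otherwise move to the other child and leave $T$ unchanged. At most $\log t$ literals are added, so $T$ remains short.

At the leaf, one clause is false in $M_x$ for every $x\in A\cap T$. By the choice of $C$, it is not an earlier clause of the refutation. It is not a rule or a body definition either, since $M_x$ is a model. Hence all these $M_x$ violate one loop formula. By Proposition 1(2) and Lemma 3, $f(\cdot,y)$ is constant on $A\cap T$.

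At least a $1/(2D)$ fraction of $B$ leads to the same term and the same constant. Lindsey's lemma gives

$$\frac1{2D}\cdot\frac{2^{-n/2-k-1}}{2D}\le2^{-n}.$$

Thus $n/2\le k+3+2\log D=O((1+w+\log t)\log N)$. For small enough $c$ this is a contradiction. □

### 5.2 Few conditions, unrestricted learning

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $\Pi'$ be a witnessing encoding of $\mathit{Check}_n$, of any size, with at most $s$ conditions, where $s\ge n$. If*

$$1+\log t<cn^2/s,$$

*then $\mathit{lf}(\mathit{Guess}_y\cup\Pi')\le t$ for fewer than $2^{n/2}$ strings $y$.*

In particular, a witnessing encoding with at most $n^{2-\varepsilon}$ rules and bounded heads, where $0<\varepsilon\le1$, needs $2^{\Omega(n^\varepsilon)}$ loop formulas for almost all $y$. The sampling step below is a known way to find large cross-disjoint families [1, 14].

*Proof.* Suppose that at least $2^{n/2}$ strings $y$ satisfy the bound. By Proposition 1(3), each has a family $\mathcal U_y$ of at most $t$ sets that rejects all its guesses. Apply Lemma 3.

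For each remaining $y$, some $U_y\in\mathcal U_y$ rejects $x\cup H$ for at least a $1/t$ fraction of all $x$. The function $f(\cdot,y)$ is constant on these $x$. Keep the strings $y$ with the more frequent constant $b$. They form a set $B$ with $\mu(B)\ge2^{-n/2-k-2}$.

Let $\alpha(x)$ be the set of conditions true at $x\cup H$. Let $\beta(y)$ be the set of conditions that $U_y$ requires to be false in Proposition 1(1). For $y\in B$, we have $\alpha(x)\cap\beta(y)=\emptyset$ for at least a $1/t$ fraction of all $x$, and this disjointness implies $f(x,y)=b$.

For a set $V$ of conditions, put

$$A_V=\{x\mid\alpha(x)\subseteq V\},\qquad B_V=\{y\in B\mid\beta(y)\cap V=\emptyset\}.$$

Then $f$ is constant on $A_V\times B_V$.

Let $q=\lceil4(s+1)/n\rceil$. Choose $x^{(1)},\dots,x^{(q)}$ independently and uniformly, and let $V=\bigcup_i\alpha(x^{(i)})$. Each $y\in B$ lies in $B_V$ with probability at least $t^{-q}$. So $|B_V|/|B|$ has expectation at least $t^{-q}$.

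Any fixed $V$ is obtained with probability at most $\mu(A_V)^q$. Put $\theta=t^{-1}2^{-(s+1)/q}$. Then

$$\Pr[\mu(A_V)<\theta]\le2^s\theta^q=t^{-q}/2.$$

Consequently, some $V$ has both $\mu(A_V)\ge\theta$ and $|B_V|\ge t^{-q}|B|/2$. Lindsey's lemma yields

$$n/2\le(q+1)\log t+(s+1)/q+k+3.$$

We have $(s+1)/q\le n/4$ and $q+1\le10s/n$. It follows that $n=O((s/n)(1+\log t))$, which is a contradiction for small enough $c$. □

### 5.3 Polynomial transformations, unrestricted learning

The next theorem removes both preceding restrictions. It rests on an unproved hypothesis, a quantitative strengthening of the one used in [21].

**Hypothesis F.** There are $\varepsilon>0$ and functions $g_n:\{0,1\}^n\to\{0,1\}$ with polynomial-size circuits such that, for infinitely many $n$, every formula for $g_n$ has size at least $2^{\varepsilon n}$.

A *polynomial witnessing transformation* assigns to every plain check program a witnessing encoding of polynomial size whose map $\Omega$ has polynomial-size circuits. The last requirement holds, for instance, if $\Omega(X)$ is computed by a stratified normal program of polynomial size. The transformation itself need not be computable.

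**Theorem 3.** *Assume Hypothesis F. For every polynomial witnessing transformation there is $\delta>0$ such that, for infinitely many $m$, some unsolvable pair of size $O(m)$ has $\mathit{cex}\le2$ and $\mathit{lf}(\Pi_{solve})\ge2^{m^\delta}$.*

The idea is that an efficient transformation splits a block of inputs off a circuit at little cost in depth. What remains is the circuit for $\Omega$, to which we apply the transformation again.

*Proof.* Let $t(m)$ be the largest value of $\mathit{rej}$ over all pairs $(\mathit{Guess}_y,\mathit{Check}_f)$ in which the circuit for $f$ has at most $m$ nodes. If the theorem fails, then Propositions 1 and 3 give $\log t(m)\le m^{o(1)}$.

Let $\Delta(n,m)$ be the largest depth, over binary gates, needed by a function of $n$ bits that has a circuit with at most $m$ nodes. Every function of $r$ bits has depth at most $2r$. We claim that for some constant $a$ and all $1\le r<n$,

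$$\Delta(n,m)\le\max\{2r,\ \Delta(n-r,m^a)\}+O(\log t(m)+\log m).\tag{1}$$

Write the function as $f(x,y)$ with $|y|=r$, and apply the transformation to $\mathit{Check}_f$. Put $t=t(m)$. For each $y$, list sets $U_1(y),\dots,U_t(y)$ that reject all guesses of $\mathit{Guess}_y$. We allow repetitions, and we may assume that each listed set rejects some guess.

By Lemma 3(1), $r+1$ random tuples include no good tuple for a given $y$ with probability at most $2^{-r-1}$. So some list of $r+1$ tuples includes a good one for every $y$. Fix such a tuple for each $y$, and let $H_y$ be the resulting hint set. The sets $H_y$ form a family $\mathcal H$ of size at most $(r+1)2^k$.

Let $\sigma_{H,j}(y)$ say that $H=H_y$ and that $U_j(y)$ has label $(y,1)$. Then

$$f(x,y)=\bigvee_{H\in\mathcal H}\ \bigvee_{j\le t}\Big(\sigma_{H,j}(y)\wedge\big[U_j(y)\text{ rejects }x\cup H\big]\Big).\tag{2}$$

Indeed, a true disjunct implies $f(x,y)=1$ by Lemma 2. Conversely, some $U_j(y)$ rejects $x\cup H_y$, and by goodness its label is $(y,f(x,y))$.

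By Proposition 1(1), the rejection test is a formula of depth $O(\log m)$ in the bits of $x$, of $\Omega(x\cup H)$ and of $U_j(y)$. Thus (2) is a formula of depth $O(\log t+\log m)$ with two kinds of leaves:

- functions of $y$ alone, which have depth at most $2r$;
- bits of $x$ or of $\Omega(x\cup H)$ for a fixed $H$, which are functions of $n-r$ bits with circuits of at most $m^a$ nodes.

This proves (1).

Now let $m$ be polynomial in $n$, fix a positive integer $p$, and put $r=\lceil n/p\rceil$. After at most $p$ applications of (1), at most $r$ inputs remain. Every circuit size encountered is at most $m^{a^p}$, which is polynomial in $n$. Hence

$$\Delta(n,m)\le2\lceil n/p\rceil+n^{o(1)}.$$

Since $p$ is arbitrary, every polynomial-size circuit family has depth $o(n)$. It therefore has formulas of size $2^{o(n)}$, contrary to Hypothesis F. □

Formulas whose leaves depend on only one of two input blocks, as in (2), come from communication and graph complexity [4, 23]. The recursion (1) is possible here because the leaves on the side of $x$ have small circuits.

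### 5.4 Giving up the witnessing property

Let $\mathit{Par}_n=\mathit{Chk}(C)$, where $C$ tests whether an odd number of its $n$ interface atoms are true and has no further inputs. Let $\mathit{Odd}_n$ be a normal guess program of size $O(n)$ whose guesses are exactly the odd sets. All guesses have the same unique counterexample, so every run of interleaving takes one round.

**Theorem 4.** *Fix $d$. Let $\Pi'$ be any saturation encoding of $\mathit{Par}_n$ of size at most $N\ge n$. Suppose that $\Omega$ is computed by an unbounded fan-in AND/OR circuit over literals, of depth $d$ and size at most $N$. Then*

$$\mathit{lf}(\mathit{Odd}_n\cup\Pi')\ge\tfrac12\,2^{\Omega(n/(\log N)^{d+1})}.$$

*Proof.* A circuit of fixed depth $D$ and size $S$ agrees with parity on at most a fraction $\frac12+2^{-\Omega(n/(\log S)^{D-1})}$ of all inputs [13, 15].

By Proposition 1(1), the set $R$ of inputs rejected by a fixed $U$ is recognized by a circuit of depth $d+2$ and size $O(N)$. By S3, $R$ contains only odd sets. The circuit therefore agrees with parity on a fraction $\frac12+\mu(R)$ of the inputs, which gives $\mu(R)\le2^{-\Omega(n/(\log N)^{d+1})}$. The rejected sets must cover half of all inputs. Apply Proposition 1(3). □

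## 6 Applications

### 6.1 The original meta-interpreter

By Proposition 2, the unoptimized transformation of [10] has $O(n)$ conditions on $\mathit{Check}_n$. Theorem 2 shows that it needs $2^{\Omega(n)}$ loop formulas for almost all $y$. The same bound holds for every witnessing variant with $O(n)$ conditions, however it represents derivations inside its saturated part.

On $\mathit{Par}_n$ the count is exact. Each condition depends on at most one interface atom, so the inputs rejected by one set form a subcube. A subcube of odd sets has at most one point. Hence $\mathit{rej}=2^{n-1}$, and the solver needs a separate unfounded set for every guess.

### 6.2 Quantified Boolean formulas

In the QBF check of [10], the guess occurs only in constraints. For such checks, the two counts coincide.

**Proposition 4.** *Let $\Pi_{check}$ consist of a plain program $\Pi_0$ without interface atoms, together with constraints over $I$ and the atoms of $\Pi_0$. Then it has a witnessing encoding of polynomial size such that $\mathit{rej}=\mathit{cex}$ for every unsolvable pair.*

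*Proof.* Transform $\Pi_0$ as in Proposition 2. Turn each further constraint into a rule for `notok`, as in the optimization $\mathrm{OPT}_{mod}$ of [10]. Interface literals are kept, and other literals $a$ and $\text{not } a$ become `inS(a)` and `ninS(a)`.

The saturated model is constant. By the argument for Proposition 2, each counter-model spells out an answer set of $\Pi_0$, and the new rules force it to satisfy the constraints.

Conversely, fix for each answer set $Y$ of $\Pi_0$ a minimal model $J_Y$ of the meta-interpreter that encodes it. The set $\Omega\setminus J_Y$ rejects exactly those $X$ to which $Y$ is a counterexample. So the encoding is witnessing and $\mathit{rej}\le \mathit{cex}$. Proposition 1(3) gives equality. □

### 6.3 Strategic Companies

A handwritten program that is not a witnessing encoding can outperform both methods. Take $n$ products, where product $i$ is made by companies $a_i$ and $b_i$, and no control relations. Add a company $c$ that makes nothing, and ask for a strategic set containing $c$.

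Consider the guess and check programs of [10] for this problem. Each choice $T$ of one producer per product gives a guess $T\cup\{c\}$ whose only smaller feasible set is $T$. Thus $\mathit{cex}\ge2^n$, and every witnessing encoding needs at least $2^n$ loop formulas by Proposition 1(3).

In the two-rule ad hoc program discussed in [10], no rule supports `strat(c)`. Once the input facts are evaluated, a single loop formula suffices.

## 7 Summary and Conclusion

We have compared integration by saturation with counterexample-guided interleaving, for encodings built from the check program alone. A witnessing encoding never needs fewer unfounded sets than optimal interleaving needs counterexamples, and it can need exponentially more.

Our exponential lower bounds are unconditional in three settings:

- polynomial-size witnessing encodings, for solvers that learn only short clauses besides loop formulas;
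- witnessing encodings with at most $n^{2-\varepsilon}$ conditions, for unrestricted learning;
- polynomial-size saturation encodings whose saturated models have polynomial-size constant-depth circuits, for unrestricted learning.

For all polynomial witnessing transformations together with unrestricted learning, our bound depends on Hypothesis F. We have not removed this assumption. By (2), a strong enough lower bound on the $\Sigma_2$ communication complexity of a polynomial-time function would replace it for encodings with bounded heads. That question goes back to [4].

Two further issues remain open. One is the power of non-witnessing encodings with recursive preprocessing. The other is the power of transformations that also inspect the guess program. Within the settings above, closing the gap to interleaving requires a method of one of these kinds, or a solver that adds new rules and atoms during search.

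## References

1. N. Alon and P. Frankl. The maximum number of disjoint pairs in a family of subsets. *Graphs and Combinatorics* 1, 1985.
2. G. Amendola, F. Ricca, and M. Truszczyński. Beyond NP: Quantifying over answer sets. *TPLP* 19(5–6), 2019.
3. C. Ansótegui, C. Gomes, and B. Selman. The Achilles' heel of QBF. *Proc. AAAI*, 2005.
4. L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. *Proc. FOCS*, 1986.
5. R. Ben-Eliyahu and R. Dechter. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12, 1994.
6. A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters* 42, 1992.
7. B. Bogaerts, T. Janhunen, and S. Tasharrofi. Stable-unstable semantics: Beyond NP with normal logic programs. *TPLP* 16(5–6), 2016.
8. A. Cuteri, G. Mazzotta, and F. Ricca. 2-ASP(Q) programs with weak constraints: Complexity and efficient implementation. arXiv:2605.27338, 2026.
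9. T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 1995.
10. T. Eiter and A. Polleres. Towards automated integration of guess and check programs in answer set programming: A meta-interpreter and applications. *TPLP* 6(1–2), 2006. arXiv:cs/0501084.
11. M. Gebser, R. Kaminski, and T. Schaub. Complex optimization in answer set programming. *TPLP* 11(4–5), 2011.
12. M. Gebser and T. Schaub. Tableau calculi for logic programs under answer set semantics. *ACM TOCL* 14(2), 2013.
13. J. Håstad. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing* 43(5), 2014.
14. Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and the combinatorics of low rank matrices. arXiv preprint.
15. R. Impagliazzo, W. Matthews, and R. Paturi. A satisfiability algorithm for AC⁰. *Proc. SODA*, 2012.
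16. R. Impagliazzo and R. Williams. Communication complexity with synchronized clocks. *Proc. CCC*, 2010.
17. M. Janota and J. Marques-Silva. Abstraction-based algorithm for 2QBF. *Proc. SAT*, 2011.
18. M. Järvisalo and E. Oikarinen. Extended ASP tableaux and rule redundancy in normal logic programs. *TPLP* 8(5–6), 2008.
19. R. Kaminski, J. Romero, T. Schaub, and P. Wanko. How to build your own ASP-based system?! *TPLP* 23(1), 2023.
20. J. Lee. A model-theoretic counterpart of loop formulas. *Proc. IJCAI*, 2005.
21. V. Lifschitz and A. Razborov. Why are there so many loop formulas? *ACM TOCL* 7(2), 2006.
22. F. Lin and Y. Zhao. ASSAT: Computing answer sets of a logic program by SAT solvers. *Artificial Intelligence* 157, 2004.
23. P. Pudlák, V. Rödl, and P. Savický. Graph complexity. *Acta Informatica* 25, 1988.
24. C. Redl. Technical report: Inconsistency in answer set programs and extensions. arXiv:1806.00119, 2018.
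25. D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory* 42(6), 1996.
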